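# Log-quadratic majorants for barriers of nonlinear constraints: a smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The majorize-minimize line search for barrier criteria bounds the barrier, along the search line, by a parabola plus a logarithm whose pole lies on the boundary. For linear constraints this majorant is *exact*: it has the curvature of the barrier at the current point. We ask which bounded convex sets carry a barrier with exact majorants. Here a barrier is any convex $\mathrm C^2$ function whose gradient blows up at the boundary, even if its value stays finite. Such a barrier always exists in dimension at most three. In any dimension, it exists for finitely many constraints, each either concave and $\mathrm C^4$, or strongly concave with a Lipschitz gradient. The Lipschitz condition is sharp in the Hölder scale. For $K\ge1$, $0<\beta<1/K$ and a large enough dimension, we construct a strongly concave constraint with a locally $\beta$-Hölder gradient for which no barrier has such majorants, even if their curvature may be $K$ times the true one. As a consequence, some convex sets of $\mathbb R^n$ impose a curvature ratio of order at least $(n/\log n)^{1/4}$ on every barrier.

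## 1 Introduction

This paper deals with the minimization of criteria

$$F(x)=P(x)+\mu B(x),\qquad \mu>0, \tag{1}$$

over a bounded open convex set $\mathcal C\subset\mathbb R^n$, where the gradient of the barrier $B$ blows up at the boundary of $\mathcal C$. Given a point $x$ and a direction $d$, a descent method has to select a stepsize in $[0,\alpha_+)$, where $\alpha_+$ is the step that reaches the boundary.

Chouzenoux, Moussaoui and Idier ([2]) treat linear constraints $C_i(x)>0$, with barriers made of terms $-\log C_i$, $C_i\log C_i$ or $-C_i^r$, $0<r<1$. They majorize $B(x+\alpha d)$ by a parabola plus a logarithm with its pole at $\alpha_+$. This leads to a majorize-minimize (MM) stepsize in closed form. Their majorant covers the whole feasible segment and has the true curvature at $\alpha=0$. For nonlinear constraints, they suggest adapting the procedure of Murray and Wright ([7]). We address a question that comes before any such procedure: *if the barrier can be chosen freely, does every convex set carry one with majorants of this kind?*

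The closest results belong to interior point theory. The long-step Hessian estimates for self-scaled barriers ([9]), hyperbolic barriers ([5]) and barriers with negative curvature ([10], [3, Prop. 3.2]) provide such majorants. They cover convex quadratic and semidefinite constraints, among others. On a general convex set, self-concordance ([8], [6]) gives either the true curvature with a pole on the Dikin ellipsoid, or the true pole with a curvature up to $O(n)$ times too large. All these barriers grow like a logarithm. The setting of [2] also admits barriers that stay finite, and we know of no earlier study of the question in that generality.

We first show that this freedom is useful. The entropy barrier plus a quadratic term has exact majorants for any finite family of concave $\mathrm C^4$ constraints. Another finite barrier handles strongly concave constraints with a Lipschitz gradient. If $n\le3$, a suitable barrier exists without any regularity.

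We then show that the answer is negative in general. For each $\beta\in(0,1)$ and $n$ large enough, it is negative for a single strongly concave constraint with a locally $\beta$-Hölder gradient. Moreover, in the worst case over convex sets, the excess of curvature grows as a power of $n$. No self-concordance and no rate of blow-up are assumed.

Definitions are gathered in §2, and the existence results are proved in §3. In §4, we derive inequalities on the second differences of a function that has log-quadratic majorants. The counterexample is built in §5 and analysed in §6.

## 2 Preliminaries

Throughout, $\mathcal C$ is nonempty, bounded, open and convex, $\|\cdot\|$ is the Euclidean norm, and $u^+=\max(u,0)$.

**Definition 1** A *barrier* for $\mathcal C$ is a convex $\mathrm C^2$ function $B$ on $\mathcal C$ such that $\|\nabla B(x)\|\to\infty$ when $\operatorname{dist}(x,\partial\mathcal C)\to0$.

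The last condition holds if $B(x)\to+\infty$. It also holds if $(x-\bar x)^T\nabla B(x)\to+\infty$, where $\bar x\in\mathcal C$ is a fixed point.

For $x\in\mathcal C$ and $d\ne0$, let $b(\alpha)=B(x+\alpha d)$. The majorants of [2] are the functions

$$h(\alpha)=b(0)+\alpha\dot b(0)+\tfrac12m\alpha^2+\gamma\,\alpha_+\,\xi(\alpha/\alpha_+),\qquad m,\gamma\ge0, \tag{2}$$

where $\xi(u)=-u-\log(1-u)$ satisfies

$$\frac{u^2}2\le\xi(u)\le\frac{u^2}{2(1-u)},\qquad 0\le u<1. \tag{3}$$

By (3), for a given curvature $\ddot h(0)=m+\gamma/\alpha_+$, the largest function (2) is the one with $m=0$. Hence some function (2) with $\ddot h(0)\le K\ddot b(0)$ majorizes $b$ if and only if

$$b(\alpha)-b(0)-\alpha\dot b(0)\le K\,\ddot b(0)\,\alpha_+^2\,\xi(\alpha/\alpha_+),\qquad\forall\alpha\in[0,\alpha_+). \tag{4}$$

**Definition 2** The *curvature ratio* $K(B)\in[1,+\infty]$ of a barrier is the least $K$ such that (4) holds for all $x$ and $d$. The barrier has *exact majorants* if $K(B)=1$.

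When $P$ is linear and $d$ is the Newton direction of (1), the MM stepsize deduced from (4) equals $1/(K+1/\alpha_+)$. It can approach the unit step only if $K=1$.

**Lemma 1** *Let $B$ be $\mathrm C^3$ on $\mathcal C$. Assume that, for some $A\ge0$, all $x\in\mathcal C$ and all unit vectors $d$,*

$$\ddot b(0)\ge-A,\qquad \alpha_+\dddot b(0)\le2\ddot b(0)+A. \tag{5}$$

*Then $B+\frac A2\|x\|^2$ is convex and fulfills (4) with $K=1$.*

*Proof* The modified function fulfills (5) with $A=0$. Applied at $x+\alpha d$, this shows that $(\alpha_+-\alpha)^2\,\ddot b(\alpha)$ is nonnegative and nonincreasing. Two integrations give (4). ∎

For comparison, we record what the standard estimates of self-concordance yield.

**Lemma 2** *Every set $\mathcal C$ has a barrier with $K(B)\le9n$.*

*Proof* The universal barrier is self-concordant with parameter $n$ ([6, Th. 2]). Scale $d$ so that $\alpha_+=1$, let $\lambda^2=\ddot b(0)$, and call $D$ the left side of (4). From [8, Ch. 2], we have

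- $\lambda\ge1$ and $|\dot b(0)|\le\sqrt n\,\lambda$,
- $b(\alpha)\le b(0)-n\log(1-\alpha)$,
- $D\le\xi(\lambda\alpha)$ if $\lambda\alpha<1$.

If $\lambda\alpha\le\frac12$, then (3) gives $D\le2\lambda^2\xi(\alpha)$. Otherwise, $D\le n\xi(\alpha)+2n\lambda\alpha\le9n\lambda^2\xi(\alpha)$. ∎

## 3 Barriers with exact majorants

### 3.1 Regular constraints

**Assumption 1** We have $\mathcal C=\{x\mid C_i(x)>0,\ i=1,\dots,I\}$, and each $C_i:\mathbb R^n\to\mathbb R$ is of one of the following types:

1) concave and $\mathrm C^4$;
2) strongly concave, with a Lipschitz gradient.

Let $C$ be one of these constraints. We say that a function $B$ is *adapted* to $C$ if

- it is bounded and $\mathrm C^3$ on $\mathcal C$, and fulfills (5) for some $A$;
- $(x-\bar x)^T\nabla B(x)$ is bounded below, and tends to $+\infty$ when $C(x)\to0$.

In the next two proofs, $d$ is a unit vector and $c(\alpha)=C(x+\alpha d)$. Scalar functions written without argument are evaluated at $0$. The letter $A$ stands for constants that do not depend on $(x,d)$. Since $c(\cdot)$ is concave and $c(\alpha_+)\ge0$, we have

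$$-\alpha_+\dot c\le c. \tag{6}$$

**Property 1** *If $C$ is of type 1, then $B=C\log C$ is adapted to $C$.*

*Proof* Let $L\ge1$ bound the diameter of $\mathcal C$, and also $C$ and its directional derivatives up to order four on $\overline{\mathcal C}$. We have

$$\ddot b=\frac{\dot c^2}c+(1+\log c)\,\ddot c,\qquad \dddot b=-\frac{\dot c^3}{c^2}+\frac{3\dot c\,\ddot c}c+(1+\log c)\,\dddot c .$$

Since $-L\le\ddot c\le0$, we get $\ddot b\ge\dot c^2/c-A$. Let $p=(-\dddot c)^+$. Using (6),

$$\alpha_+\dddot b-2\ddot b\le A+\alpha_+\Big[p\,\big(\log\tfrac1c\big)^+-\frac{(\dot c^+)^3}{c^2}\Big].$$

We must bound the last term from above, and may assume $c<1$. If $\dot c\ge\sqrt c$, the bracket is at most $L\log(1/c)-c^{-1/2}\le A$.

If $\dot c<\sqrt c$ and $p>0$, let $\alpha=p\alpha_+/L^2$. Then $\alpha\le\min(\alpha_+,\,p/L,\,1)$, and Taylor's formula gives

$$0\le c(\alpha)\le c+\alpha\sqrt c-\frac{p\alpha^3}6+\frac{L\alpha^4}{24}\le2\sqrt c-\frac{L\alpha^4}8 .$$

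Thus $\alpha\le2c^{1/8}$, so $\alpha_+p\log(1/c)\le2L^2c^{1/8}\log(1/c)\le A$. This proves (5).

Finally,

$$(x-\bar x)^T\nabla B(x)=-(1+\log C(x))\,\nabla C(x)^T(\bar x-x).$$

The last factor is bounded, and it is at least $C(\bar x)-C(x)$ by concavity. The required behavior follows. ∎

The logarithmic barrier does not share this property. Take $C(x)=1-x_1^4-x_2^4$, $x=(0,x_2)$ and $d=(1,0)$. For $B=-\log C$, we find $b(\alpha)-b(0)=-\log(1-\alpha^4/\alpha_+^4)$ and $\ddot b(0)=0$. Since $\alpha_+\to0$ when $x_2\to1$, we have $K(B+A\|x\|^2)=+\infty$ for every $A\ge0$.

A constraint of type 2 has to be smoothed. Scale it so that $C\le1$, and let $L$ be a Lipschitz constant of $\nabla C$. Let $\varphi$ be a smooth even probability density supported in the unit ball. Define

$$\delta_j=4^{-j},\qquad U_j(x)=\int C(x+2^{-j}w)\,\varphi(w)\,dw+(1+L)\delta_j .$$

**Property 2** *If $C$ is of type 2, then $B=-\sum_{j\ge0}\delta_j\log U_j$ is adapted to $C$.*

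*Proof* The functions $u_j(\alpha)=U_j(x+\alpha d)$ satisfy

$$c+\delta_j\le u_j\le c+(1+L)\delta_j,\quad|\dot u_j-\dot c|\le L\sqrt{\delta_j},\quad-L\le\ddot u_j\le0,\quad|\dddot u_j|\le A/\sqrt{\delta_j}.$$

Hence $B$ is bounded, and the series converges locally uniformly on $\mathcal C$ together with its first three derivatives.

Let $b_j=-\log u_j$ and $\tau_j=-\dot u_j/u_j$. Then

$$\ddot b_j=\tau_j^2-\frac{\ddot u_j}{u_j}\ge\tau_j^2,\qquad\dddot b_j=2\tau_j^3-3\tau_j\frac{\ddot u_j}{u_j}-\frac{\dddot u_j}{u_j}.$$

Inequality (6), applied to $U_j$ and to $C$, gives $\alpha_+\tau_j\le1$ and $\tau_j\le(c/\alpha_++L\sqrt{\delta_j})/u_j$. By splitting the sums according to whether $\delta_j\le c$, we also have

$$\sum_j\frac{c\,\delta_j}{(c+\delta_j)^2}\le A,\qquad\sum_j\frac{\sqrt{\delta_j}}{c+\delta_j}\le\frac A{\sqrt c}.$$

Therefore, for some constant $A_1$,

$$\alpha_+\dddot b-2\ddot b\le A_1+\alpha_+\Big[\frac{A_1}{\sqrt c}-2\sum_j\delta_j\Big(\frac{\dot u_j^+}{u_j}\Big)^3\Big].$$

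Choose $A_2$ such that $(A_2-L)^3\ge2A_1(2+L)^3$. If $\dot c\ge A_2\sqrt c$, the term with $c/4<\delta_j\le c$ alone makes the bracket nonpositive. Otherwise, strong concavity with modulus $\lambda$ gives

$$0\le c(\alpha_+)\le c+A_2\sqrt c\,\alpha_+-\tfrac12\lambda\alpha_+^2,$$

so $\alpha_+\le A\sqrt c$. In both cases (5) holds.

By concavity of the $U_j$,

$$(x-\bar x)^T\nabla B(x)\ge\sum_j\delta_j\Big(\frac{C(\bar x)}{C(x)+(1+L)\delta_j}-1\Big).$$

The right side is bounded below, and tends to $+\infty$ when $C(x)\to0$. ∎

**Theorem 1** *Under Assumption 1, $\mathcal C$ has a bounded barrier with exact majorants. If all the constraints are of type 1, then $\sum_iC_i\log C_i+A\|x\|^2$ is such a barrier for every large enough $A$.*

*Proof* Condition (5) is stable under addition, and $\min_iC_i(x)\to0$ at the boundary. Add the functions given by Properties 1 and 2, and apply Lemma 1. ∎

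### 3.2 Arbitrary sets in low dimension

**Theorem 2** *If $n\le3$, every set $\mathcal C$ has a barrier with exact majorants.*

*Proof* The case $n=1$ is covered by Theorem 1. For $n=2,3$, we index the supporting half-spaces as in Dudley's approximation of convex bodies ([4]). Let $\Sigma$ be a sphere that strictly encloses $\overline{\mathcal C}$, and let $\pi$ be the projection onto $\overline{\mathcal C}$. Define

$$C_u(x)=(u-\pi(u))^T(\pi(u)-x),\qquad B(x)=-\int_\Sigma\log C_u(x)\,du .$$

On compact subsets of $\mathcal C$, the affine functions $C_u$ have a common positive lower bound. By (6), each $-\log C_u$ fulfills (5) with $A=0$, and so does $B$.

Let $p\in\partial\mathcal C$, and take $u_0\in\Sigma$ with $\pi(u_0)=p$. With $w=\pi(u)-p$, we have $(u_0-p)^Tw\le0$. Hence

$$C_u(p)\le(u-u_0-w)^Tw\le\tfrac14\|u-u_0\|^2.$$

Since $\Sigma$ has dimension at most two, $\int_\Sigma du/C_u(p)=+\infty$. By Fatou's lemma,

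$$(x-\bar x)^T\nabla B(x)=\int_\Sigma\Big(\frac{C_u(\bar x)}{C_u(x)}-1\Big)du\longrightarrow+\infty\qquad\text{when }x\to p.$$

Thus $B$ is a barrier, and Lemma 1 applies. ∎

## 4 Properties of the second differences

In this section, $B$ is a convex $\mathrm C^2$ function on $\mathcal C$ that fulfills (4) for all $x$ and $d$. Let

$$\Delta(x,d)=\tfrac12\big[B(x+d)+B(x-d)\big]-B(x).$$

This quantity is nonnegative, even and convex in $d$. In particular, $\Delta(x,\theta d)\le\theta\Delta(x,d)$ for $\theta\in[0,1]$. The majorants improve on this inequality, and also provide a converse.

**Lemma 3** *Assume that $x\pm Rd\in\mathcal C$ with $R>1$, and let $\kappa=\dfrac{R-1}{K(R+1)}$. Then*

$$\Delta(x,d/2)\le2^{-1-\kappa}\,\Delta(x,d), \tag{7}$$

$$\Delta(x,d)\le\frac2{\kappa\theta^2}\,\Delta(x,\theta d),\qquad\forall\theta\in(0,1]. \tag{8}$$

*Proof* For $\alpha,\alpha'\in[-1,1]$, the move from $x+\alpha d$ to $x+\alpha'd$ covers at most a fraction $2/(R+1)$ of the feasible step. By (4) and (3),

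$$b(\alpha')-b(\alpha)-(\alpha'-\alpha)\dot b(\alpha)\le\frac{(\alpha'-\alpha)^2}{2\kappa}\,\ddot b(\alpha). \tag{9}$$

Let $g(\alpha)=\Delta(x,\alpha d)$. Adding (9) for the pairs $(\alpha,-\alpha)$ and $(-\alpha,\alpha)$ gives $\kappa\dot g(\alpha)\le\alpha\ddot g(\alpha)$ on $(0,1]$. Hence $\alpha^{-\kappa}\dot g(\alpha)$ is nondecreasing, so $\dot g(\alpha/2)\le2^{-\kappa}\dot g(\alpha)$. Integration over $[0,1]$ yields (7).

There exists $\alpha\in[-\theta,\theta]$ such that $g(\theta)=\theta^2\ddot b(\alpha)/2$. Add (9) for $\alpha'=1$ and $\alpha'=-1$, and use $b(\alpha)-\alpha\dot b(\alpha)\le b(0)$. We obtain $g(1)\le\ddot b(\alpha)/\kappa$, which is (8). ∎

The next lemma states that $B$ curves much less along the axes of a high-dimensional cube than along its diagonals. Telescoping over random signs is a usual device in the theory of uniformly convex spaces ([11]).

**Lemma 4** *Let $\rho,\varepsilon\in(0,1]$ and $q\ge6K/(\rho^3\varepsilon^2)$. Assume that $x\pm w_j+\rho\sum_{l=1}^q\theta_lw_l\in\mathcal C$ for all $j\le q$ and all $\theta\in[-1,1]^q$. Then*

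$$\frac1q\sum_{j=1}^q\Delta(x,w_j)\le2\varepsilon\;\mathbb E\,\Delta\Big(x,\rho\sum_{l=1}^q\sigma_lw_l\Big),$$

*where the $\sigma_l$ are independent uniform signs.*

*Proof* Call $W$ the expectation on the right. Let $S_j=\varepsilon\rho\sum_{l\le j}\sigma_lw_l$ and

$$g_j=\mathbb E\,\Delta(x+S_{j-1},\varepsilon\rho w_j)=\mathbb E B(x+S_j)-\mathbb E B(x+S_{j-1}).$$

Then $g_j\ge0$ and $\sum_jg_j=\mathbb E\,\Delta(x,S_q)\le\varepsilon W$. Use Jensen's inequality, then (8) with $R=1+\rho$ and $\theta=\varepsilon\rho$:

$$\Delta(x,w_j)\le\mathbb E B(x+S_{j-1})-B(x)+\mathbb E\,\Delta(x+S_{j-1},w_j)\le\varepsilon W+\frac{6K}{\rho^3\varepsilon^2}\,g_j .$$

The result follows by averaging over $j$. ∎

## 5 Proposed constraint

We now build a set whose boundary is reached by a martingale. At time $t$, the martingale makes a step of size $2^{-t}$ along one coordinate. A whole cube of comparable size is feasible around it, although its depth is only of order $2^{-(1+\beta)t}$. Each step tilts the cube formed by the coordinates among which it was chosen. To spread out this effect, the coordinates are divided into blocks that are used in turn.

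### 5.1 Construction of the paths

Let $\beta\in(0,1)$, and let $k$ be an integer with $5/\beta\le k\le n-1$. Write $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$, and let $e_n$ be the last coordinate vector. Split the coordinates of $z$ into $k$ nonempty blocks. They span subspaces $E_0,\dots,E_{k-1}$, whose indices are read modulo $k$. If $z^i$ is the component of $z$ in $E_i$, let

$$|z|=\sum_i\|z^i\|_\infty,\qquad r_t=2^{-t},\qquad s_t=r_t^{1+\beta},\qquad\lambda=\frac1{512\,n}.$$

A *path* is a sequence $v=(v_t)_{t\ge0}$, where $v_t$ is plus or minus a coordinate vector of $E_t$. For $0\le t\le\infty$, define

$$z_t=\sum_{j<t}r_jv_j,\qquad\ell_t(z)=\sum_{j<t}r_j^\beta\,v_j^T(z-z_{j+1}),\qquad x_t=(z_t,\ell_t(z_t)).$$

Let $a_t$ be the gradient of the affine function $\ell_t$, and let $J_t\zeta=(\zeta,a_t^T\zeta)$. Then

$$x_{t+1}=x_t+r_tJ_tv_t,\qquad J_{t+1}\zeta=J_t\zeta+r_t^\beta(v_t^T\zeta)\,e_n. \tag{10}$$

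Since $2^{-k}\le2^{-\beta k}\le1/32$, we have

$$\sum_{l\ge1}r_{u+lk}\le\frac{r_u}{31},\qquad\sum_{l\ge1}r^\beta_{u+lk}\le\frac{r_u^\beta}{31}. \tag{11}$$

In particular, $|a_t^T\zeta|\le\frac{32}{31}|\zeta|$ and $\|J_tv_t\|\le\frac32$.

**Lemma 5** *Let $v$ and $v'$ be two paths, and let primes refer to $v'$. For all finite $t$ and all $z$,*

$$\ell'_\infty(z)+2\lambda\|x_t-x'_\infty\|^2\le\ell_t(z)+\tfrac38\big[(8|z-z_t|)^{1+\beta}-s_t\big].$$

*Proof* Fix a block $i$, and consider only indices congruent to $i$ modulo $k$. Let $u=u_i$ be the first one such that $u\ge t$ or $v_u\ne v'_u$. Let $\delta=\delta_i=\|z^i-z_t^i\|_\infty$.

The terms of index $j<u$ are the same in $\ell'_\infty$ and in $\ell_t$, and $z_u^i=z_u'^{\,i}$. If $u\ge t$, then $z_t^i=z_u^i$. If $u<t$, then $\|z^i_t-z^i_u-r_uv_u\|_\infty\le r_u/31$ and $v_u^Tv'_u\le0$. In both cases, (11) gives the following bounds:

- the term of index $u$ in $\ell'_\infty(z)$ is at most $r_u^\beta(\delta-\frac{30}{31}r_u)$;
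- the terms of index $j>u$ in $\ell'_\infty(z)$ add up to at most $\frac1{31}r_u^\beta(\delta+3r_u)$;
- the terms of index $j\ge u$ in $-\ell_t(z)$ add up to at most $\frac{32}{31}r_u^\beta(\delta+\frac1{31}r_u)$.

The contribution of block $i$ to $\ell'_\infty(z)-\ell_t(z)$ is therefore at most

$$r_u^\beta\big(3\delta-\tfrac{13}{16}r_u\big)\le\tfrac38(8\delta)^{1+\beta}-\tfrac38s_u-\tfrac1{16}s_u ,$$

where we used $r_u^\beta(8\delta-r_u)\le(8\delta)^{1+\beta}$.

Likewise, the steps $r_jJ_jv_j$ of block $i$ with $j<u_i$ are common to both paths. Hence $\|x_t-x'_\infty\|\le4\sum_ir_{u_i}$, and

$$2\lambda\|x_t-x'_\infty\|^2\le32\lambda k\sum_ir_{u_i}^2\le\tfrac1{16}\sum_is_{u_i}.$$

It remains to sum over the blocks. We have $\sum_i\delta_i^{1+\beta}\le|z-z_t|^{1+\beta}$, and $s_{u_i}\ge s_t$ for the block $i\equiv t$. ∎

### 5.2 Construction of the constraint

**Property 3** *There exists a strongly concave function $C$ on $\mathbb R^n$, whose gradient is $\beta$-Hölder on bounded sets, such that for every path and every finite $t$:*

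1) *$C(x_t+J_t\zeta+\tau e_n)>0$ if $|\zeta|\le r_t/32$ and $|\tau|\le s_t/8$;*
2) *$C(x_t+\tau e_n)\ge\frac12$ if $1\le\tau\le2$;*
3) *$C(x_\infty)\le0$.*

*Proof* We use a convex envelope, as in the extension formulas of [1]. Let $N$ be a norm, $\mathrm C^2$ away from the origin, with $|\cdot|\le N\le2|\cdot|$. By homogeneity, $N^{1+\beta}$ has a $\beta$-Hölder gradient. Define

$$H_{v,t}(x)=\ell_t(z)-y+\tfrac38\big[(8N(z-z_t))^{1+\beta}-s_t\big]+2\lambda\|x-x_t\|^2,$$

$$L_v(x)=\ell_\infty(z)-y+\lambda\|x-x_\infty\|^2.$$

Since $\|x-x'_\infty\|^2\le2\|x-x_t\|^2+2\|x_t-x'_\infty\|^2$, Lemma 5 shows that $L_{v'}\le H_{v,t}$ for all $v$, $v'$ and $t$.

Let $G$ be the convex envelope of $\inf_{v,t}H_{v,t}-\lambda\|x\|^2$, and let $C=-G-\lambda\|x\|^2$. Each function $L_{v'}-\lambda\|x\|^2$ is affine. Hence $C$ is finite and strongly concave, and

$$L_{v'}\le-C\le H_{v,t}. \tag{12}$$

The functions $f=H_{v,t}-\lambda\|x\|^2$ satisfy

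$$f(x+w)+f(x-w)-2f(x)\le A\big(\|w\|^{1+\beta}+\|w\|^2\big)$$

with a common constant $A$. This inequality passes to their infimum. It then passes to $G$, by translating convex combinations by $\pm w$. For any subgradient $p$ of $G$ at $x$, it follows that

$$0\le G(x+w)-G(x)-p^Tw\le A\big(\|w\|^{1+\beta}+\|w\|^2\big).$$

Thus $G$ is differentiable. Moreover, if $\|w'\|=\|w\|$, convexity gives

$$(\nabla G(x+w)-p)^Tw'\le G(x+w+w')-G(x)-p^T(w+w')\le4A\big(\|w\|^{1+\beta}+\|w\|^2\big),$$

which is the Hölder property.

At a point $x$ as in 1), we have $(8N(\zeta))^{1+\beta}\le s_t/2$ and $\|x-x_t\|^2\le ns_t$. Hence

$$H_{v,t}(x)\le\big(\tfrac18-\tfrac3{16}+\tfrac1{256}\big)s_t<0 .$$

At a point as in 2), $H_{v,t}\le-\tau+2\lambda\tau^2\le-\frac12$. Finally, $L_v(x_\infty)=0$. The three claims follow from (12). ∎

## 6 Nonexistence results

### 6.1 Choice of the parameters

Let $K\ge1$ and $0<\beta<1/K$. Choose $R\ge2$ so that $\kappa=\frac{R-1}{K(R+1)}$ exceeds $\beta$, and set

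$$\eta=\kappa-\beta,\qquad\chi=2^{\eta/3},\qquad\varepsilon=\frac\eta{40},\qquad\rho=\frac1{64R},$$

$$k=\Big\lceil\max\Big(\frac5\beta,\ \frac3\eta\log_2(24K)\Big)\Big\rceil,\qquad q=\Big\lceil\frac{6K}{\rho^3\varepsilon^2}\Big\rceil. \tag{13}$$

Since $\chi-1\ge\eta/5$ and $2^{-1-\kappa}\ge\frac14$, we have

$$2^{-1-\kappa}+2\varepsilon\le2^{-1-\kappa}\chi=2^{-1-\beta}\chi^{-2},\qquad\chi^k\ge24K. \tag{14}$$

Let $n\ge kq+1$. Carry out the construction of §5 with blocks of dimension at least $q$, and let $\mathcal C=\{x\mid C(x)>0\}$. This set is nonempty and bounded. In §6.2, $B$ is any convex $\mathrm C^2$ function on $\mathcal C$ that fulfills (4) for all $x$ and $d$.

### 6.2 Decay of the second differences

Draw the steps $v_t$ independently and uniformly. By (10), $(x_t)$ is a martingale. Independently, let $\sigma^i$ be a uniform sign vector of $E_i$. Define

$$d_t^{\,i}=2\rho r_t\,J_t\sigma^i,\qquad d_t^{\uparrow}=2\rho s_t\,e_n,$$

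$$W_t^j=\mathbb E\,\Delta(x_t,d_t^{\,t+j})\quad(0\le j<k),\qquad V_t=\mathbb E\,\Delta(x_t,d_t^\uparrow).$$

Thus $W_t^j$ refers to the block that will be used $j$ steps later. By Property 3, $x_t\pm Rd\in\mathcal C$ for each of these displacements $d$.

**Lemma 6** *For $d=d_t^{\,i}$ or $d=d_t^\uparrow$,*

$$\mathbb E\,\Delta(x_{t+1},d/2)\le(2^{-1-\kappa}+\varepsilon)\,\mathbb E\,\Delta(x_t,d)+\varepsilon W_t^0. \tag{15}$$

*Moreover,*

$$\mathbb E B(x_{t+1})\le\mathbb E B(x_t)+\varepsilon W_t^0. \tag{16}$$

*Proof* Fix $v_0,\dots,v_{t-1}$ and $d$, and let $o\in\{0,d/2,-d/2\}$. We apply Lemma 4 at $x_t+o$, with $w_l=r_tJ_te_l$, where $e_l$ runs over the coordinate vectors of $E_t$.

The points in the hypothesis of that lemma can be written $x_{t+1}+J_t\zeta+\tau e_n$ for some value of $v_t$, with $|\zeta|\le2\rho r_t$ and $|\tau|\le\rho s_t$. By (10), they equal $x_{t+1}+J_{t+1}\zeta+\tau'e_n$ with $|\tau'|\le3\rho s_t$. Since $\rho\le1/128$, we have $|\zeta|\le r_{t+1}/32$ and $|\tau'|\le s_{t+1}/8$. These points are therefore feasible.

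Let $\hat d$ be a copy of $d_t^{\,t}$ with new independent signs. Lemma 4 gives

$$\mathbb E B(x_{t+1}+o)\le B(x_t+o)+2\varepsilon\,\mathbb E\,\Delta(x_t+o,\hat d/2). \tag{17}$$

Taking $o=0$ proves (16).

Next, average (17) over $o=\pm d/2$. Each point $x_t\pm d/2\pm\hat d/2$ is the midpoint of $x_t\pm d$ and $x_t\pm\hat d$, so convexity yields

$$\Delta(x_t+d/2,\hat d/2)+\Delta(x_t-d/2,\hat d/2)\le\Delta(x_t,d)+\Delta(x_t,\hat d).$$

Together with $\mathbb E B(x_{t+1})\ge B(x_t)$, this leads to

$$\mathbb E\,\Delta(x_{t+1},d/2)\le\Delta(x_t,d/2)+\varepsilon\Delta(x_t,d)+\varepsilon\,\mathbb E\,\Delta(x_t,\hat d).$$

Use (7) and take the full expectation to obtain (15). ∎

**Property 4** *There exists $A$ such that, for all $t\ge0$ and $0\le j<k$,*

$$V_t\le A\,s_t\chi^{-t},\qquad W_t^j\le A\,s_t\chi^{\,j-t}.$$

*Proof* Choose $A$ so that the bounds hold for $t=0$, and assume that they hold at time $t$. By (15) and (14),

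$$\mathbb E\,\Delta(x_{t+1},d_t^\uparrow/2)\le A\,s_{t+1}\chi^{-t-2},\qquad\mathbb E\,\Delta(x_{t+1},d_t^{\,t+j}/2)\le A\,s_{t+1}\chi^{\,j-t-2}. \tag{18}$$

Since $d^\uparrow_{t+1}=2^{-\beta}d_t^\uparrow/2$, the bound on $V_{t+1}$ follows.

If $j\ge1$, then $v_t$ is orthogonal to $E_{t+j}$, so $d_{t+1}^{\,t+j}=d_t^{\,t+j}/2$. Hence (18) is the required bound on $W_{t+1}^{j-1}$.

For the block that has just been used, (10) gives $d_{t+1}^{\,t}=d_t^{\,t}/2\pm d_t^\uparrow/2$. By (8) with $R=2$ and $\theta=\frac12$, and then by convexity,

$$\Delta(x_{t+1},d^{\,t}_{t+1})\le24K\,\Delta(x_{t+1},d^{\,t}_{t+1}/2)\le12K\big[\Delta(x_{t+1},d_t^{\,t}/2)+\Delta(x_{t+1},d_t^\uparrow/2)\big].$$

From (18) and (14), we conclude that

$$W_{t+1}^{k-1}\le24K\,A\,s_{t+1}\chi^{-t-2}\le A\,s_{t+1}\chi^{(k-1)-(t+1)}.\qquad∎$$

### 6.3 Behavior of the gradient at the boundary

**Theorem 3** *Let $K\ge1$ and $0<\beta<1/K$. There exists $n_0(K,\beta)$ such that the following holds for every $n\ge n_0(K,\beta)$. There is a strongly concave function $C$ on $\mathbb R^n$, whose gradient is $\beta$-Hölder on bounded sets, such that $\mathcal C=\{x\mid C(x)>0\}$ is nonempty and every barrier for $\mathcal C$ has $K(B)>K$. One can take*

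$$n_0\big(K,\tfrac1{2K}\big)=O\big(K^4\log(2K)\big).$$

*Proof* Take $n_0=kq+1$, and let $\mathcal C$ and $B$ be as in §6.1. We show that $B$ is not a barrier. Consider the mean vertical slope

$$p_t=\frac{\mathbb E\big[B(x_t+d_t^\uparrow)-B(x_t)\big]}{2\rho s_t}.$$

Jensen's inequality gives $\mathbb E B(x_{t+1}+d^\uparrow_{t+1})\ge\mathbb E B(x_t+d^\uparrow_{t+1})$. By monotonicity of the difference quotients,

$$\frac{\mathbb E[B(x_t+d^\uparrow_{t+1})-B(x_t)]}{2\rho s_{t+1}}\ge\frac{\mathbb E[B(x_t)-B(x_t-d_t^\uparrow)]}{2\rho s_t}=p_t-\frac{V_t}{\rho s_t}.$$

Combining these inequalities with (16), we get

$$p_{t+1}\ge p_t-\frac{V_t}{\rho s_t}-\frac{\varepsilon W_t^0}{2\rho s_{t+1}}.$$

By Property 4, the subtracted terms are $O(\chi^{-t})$. Hence $p_t\ge-A_1$ for some constant $A_1$. By convexity, for every $t$ there is then a path such that $\tilde x_t=x_t+d_t^\uparrow$ satisfies

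$$e_n^T\nabla B(\tilde x_t)\ge-A_1.$$

According to Property 3, $\tilde x_t+e_n$ lies in the compact set $\{C\ge\frac12\}$. Choose $\delta>0$ so that the closed $\delta$-neighborhood of this set is contained in $\mathcal C$. Since $B$ is convex and bounded below on $\mathcal C$,

$$e_n^T\nabla B(\tilde x_t)+\delta\|\nabla B(\tilde x_t)\|\le\max_{\|w\|\le\delta}B(\tilde x_t+e_n+w)-B(\tilde x_t)\le A_2,$$

with $A_2$ independent of $t$. The gradients $\nabla B(\tilde x_t)$ are thus bounded. On the other hand, $\|\tilde x_t-x_\infty\|\le4r_t$ and $x_\infty\notin\mathcal C$, so $\operatorname{dist}(\tilde x_t,\partial\mathcal C)\to0$. Therefore $B$ is not a barrier.

For $\beta=1/(2K)$, take $R=7$, so that $\eta=1/(4K)$. Then (13) gives $k=O(K\log(2K))$ and $q=O(K^3)$. ∎

The proof uses (4) only through the upper bound in (3). It therefore also excludes majorants in which $\xi(u)$ is replaced by $u^2/(2(1-u))$, that is, majorants with the pole of an inverse barrier.

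**Corollary 1** *Every nonempty set defined by finitely many strongly concave constraints with Lipschitz gradients has a barrier with exact majorants. For each $\beta\in(0,1)$, this fails in all large enough dimensions if the gradients are only locally $\beta$-Hölder.*

*Proof* Apply Theorem 1, and Theorem 3 with $K=1$. ∎

**Corollary 2** *Let $K_n=\sup_{\mathcal C}\inf_BK(B)$, where $\mathcal C$ ranges over the nonempty bounded open convex subsets of $\mathbb R^n$ and $B$ over their barriers. Then $K_n=1$ for $n\le3$. Moreover, for an absolute constant $c>0$ and all $n\ge2$,*

$$c\,\Big(\frac n{\log n}\Big)^{1/4}\le K_n\le9n .$$

*Proof* The first claim is Theorem 2, and the upper bound is Lemma 2. Let $K=c(n/\log n)^{1/4}$. If $K<1$, the lower bound is trivial. Otherwise, $n\ge n_0(K,1/(2K))$ provided that $c$ is small enough, and Theorem 3 applies. ∎

## 7 Conclusion

The exact majorants on which the line search of [2] relies extend well beyond linear constraints, provided that the barrier is suitably chosen. On bounded sets, they are available for concave $\mathrm C^4$ constraints, for strongly concave constraints with a Lipschitz gradient, and for all convex sets in dimension at most three. They do not extend to all convex sets, however slowly the gradient of the barrier is allowed to blow up. Among strongly concave constraints, one is the exact Hölder exponent of the gradient that guarantees their existence in every dimension.

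The lower bounds are worst-case statements over points and directions, and they do not bound the iteration count of an algorithm. Our constants are not optimized: for $K=1$ and $\beta=\frac12$, (13) gives a dimension of order $10^{15}$. We have not determined the first dimension in which $K_n>1$, nor the exact growth of $K_n$. We also do not know whether strong concavity can be dropped for constraints with a Lipschitz gradient.

## References

1. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274 (2018)
2. Chouzenoux, E., Moussaoui, S., Idier, J.: A majorize-minimize line search algorithm for barrier functions. Technical report, IRCCyN (2009)
3. Dahl, J., Tunçel, L., Vandenberghe, L.: New complexity bounds for primal-dual interior-point algorithms in conic optimization. arXiv:2509.10263
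4. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10 (1974)
5. Güler, O.: Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res. 22 (1997)
6. Lee, Y.T., Yue, M.-C.: Universal barrier is $n$-self-concordant. Math. Oper. Res. 46 (2021); arXiv:1809.03011
7. Murray, W., Wright, M.H.: Line search procedures for the logarithmic barrier function. SIAM J. Optim. 4 (1994)
8. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
9. Nesterov, Yu., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. 22 (1997)
10. Nesterov, Yu., Tunçel, L.: Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems. arXiv:1412.1857
11. Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. 20 (1975)
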